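# Finite Case Analysis & the Intended Models of CLP with Qualification and Proximity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SQCLP scheme of Rodríguez-Artalejo and Romero-Díaz extends constraint logic programming with qualification values and proximity relations. Its inference system is complete for models made of observables, but it can miss an open statement all of whose ground instances it derives. We add a rule for finite case analysis, admit arbitrary first-order hypotheses about proximity, and determine when the resulting system is complete for the intended model. We assume a finitary proximity relation, primitive predicates that hold only of basic values, infinitely many constructors of each arity, and programs that mention finitely many constructors, basic values and primitives. Completeness for all such programs holds if and only if the basic values satisfy a compactness condition, which involves neither qualification nor proximity. Without that condition, completeness holds for an elementary extension of the basic values, with terms still interpreted as finite trees. Over the Herbrand domain with a fixed proximity relation, a true statement of size $n$ with existential hypotheses is covered by $2^{2^{O(n)}}$ answers, independently of the program, and doubly exponential growth is unavoidable.

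## 1 Introduction

Two ways of handling uncertainty in logic programming (LP) have been widely studied. One annotates clauses with degrees (van Emden 1986; Kifer and Subrahmanian 1992). The other lets different symbols unify to some degree (Sessa 2002). Rodríguez-Artalejo and Romero-Díaz (2010), cited below as RR, combined both with constraint logic programming (CLP) in the scheme SQCLP. Their semantics is built from *observables* $A\sharp d\Leftarrow\Pi$, read as "under the constraints $\Pi$, the atom $A$ holds to degree $d$". Their main result (RR, Theorems 3.1 and 3.2 and Corollary 3.1) identifies the least model of a program with a least fixpoint and with the defined observables derivable in a calculus SQCHL. Caballero et al. (2014) later obtained goal solving that is sound and complete for ground solutions.

A model in this semantics is itself a set of observables. It may contain every ground instance of an observable and omit the observable. The completeness theorem therefore leaves open which open statements are true in the *intended model*, where variables range over ground terms.

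For classical programs there are two lines of results on this question. Maher (1987) proved that a consequence of a CLP program *and a first-order constraint theory* is covered by finitely many computed answers; see also Jaffar et al. (1998). This refers to all models of the theory, including those with nonstandard terms. For pure LP, the intended model alone suffices if the program leaves enough constants, or one non-constant function symbol, unused (Maher 1988; Drabent 2016). There one replaces variables by fresh terms and lifts a ground proof.

Proximity obstructs the fresh-constant argument. The hypothesis "$X$ is close to $Y$" has solutions that differ at arbitrarily many, arbitrarily deep positions, whereas a fresh constant is close only to itself. Conjunctions of such constraints can be solved (Kutsia and Pau 2019), and the related first-order theory of structural subtyping is decidable (Kuncak and Rinard 2003). These results concern one formula at a time. Completeness concerns the infinite disjunction of all answers of a recursive program.

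In this paper we prove a completeness theorem for the intended model (Theorem 3.1). It applies to every qualification domain, every finitary proximity relation, and every constraint domain whose primitives hold only of basic values. Programs may mention finitely many constructors, basic values and primitives, and the signature has infinitely many constructors of each arity. Under these assumptions:

1. SQCHL, extended with finite case analysis and with first-order hypotheses about proximity, is complete for the intended model exactly when the basic values are *compact* for the primitives allowed in programs.
2. Compact or not, the calculus is complete for finite terms over a suitable elementary extension of the basic values.
3. In the compact case, a true observable in the existential constraint language of RR needs only the original rules and one case analysis at the root.

Our main tool is the Finite Cover Theorem 2.1, which lifts compactness from basic values to terms with proximity. Its proof combines a back-and-forth version of Kuncak and Rinard's analysis of term shapes with a construction of generic solutions.

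We take for granted the basic semantics of CLP (Jaffar et al. 1998) and elementary model theory (Hodges 1993). Section 2 develops the results on constraints. Section 3 applies them to programs and goals. Section 4 lists the instances covered and some open questions.

## 2 Constraints over Terms with Proximity

### 2.1 Domains and their Bases

#### 2.1.1 Preliminary notions

We use data constructors $DC$, defined predicates $DP$ and primitive predicates $PP$. For each arity there are countably infinitely many constructors and defined predicates. A *constraint domain* $\mathcal C$ consists of the ground terms over $DC$ and a set $B$ of *basic values*, together with an interpretation of $PP$. Constructors and basic values are called *labels*, and $t(p)$ is the label of $t$ at position $p$.

A *qualification domain* $\mathcal D=\langle D,\trianglelefteq,\mathbf b,\mathbf t,\circ\rangle$ is a bounded lattice with an associative, commutative, monotonic operation $\circ$ that has unit $\mathbf t$ and distributes over $\sqcap$. We assume $\mathbf b\ne\mathbf t$ and put $D^+=D\setminus\{\mathbf b\}$. Examples use $\mathcal U=\langle[0,1],\le,0,1,\times\rangle$.

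A *proximity relation* $\mathcal S$ is a symmetric $D$-valued function on pairs of symbols with $\mathcal S(x,x)=\mathbf t$. Distinct symbols can have a degree other than $\mathbf b$ only if they are two basic values, two constructors of one arity, or two defined predicates of one arity. The relation is *finitary* if there are finitely many such pairs. A label is *isolated* if it belongs to no such pair. Unlike RR, we need not assume that $\mathcal D$ is expressible in $\mathcal C$.

**Definition 2.1 (Constraints).** For $\lambda\in D^+$ and ground terms $t,s$, write $t\sim_\lambda s$ if they have the same positions and $\lambda\trianglelefteq\mathcal S(t(p),s(p))$ at every position $p$, including positions of basic values. Let $\mathcal C_{\mathcal S}$ be $\mathcal C$ expanded by these relations.

1. A *constraint* is any first-order formula of $\mathcal C_{\mathcal S}$. The symbol $==$ denotes identity.
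2. A constraint is *existential* if it is built from atoms by $\wedge$ and $\exists$. It is *plain* if, in addition, it contains no $\sim_\lambda$.
3. A finite set of constraints stands for its conjunction. We write $\Pi\models\pi$ for entailment in $\mathcal C_{\mathcal S}$, where valuations give a ground term to every variable. ∎

The plain constraints are those whose solutions are defined in RR.

#### 2.1.2 Flat domains and compactness

**Definition 2.2 (Flat domains).** The domain $\mathcal C$ is *flat* if its primitives hold only of tuples of basic values. Its *base* is the relational structure $\mathcal A=\langle B,PP\rangle$. A *base formula* is a first-order formula with parameters, evaluated in the base. We include among the primitives a predicate $\mathsf{bas}$ that is true exactly of the basic values.

For an elementary extension $\mathcal A'\succeq\mathcal A$, let $T(\mathcal A')$ be the structure of finite ground terms over $\mathcal A'$, with the new basic values isolated. Thus $T(\mathcal A)=\mathcal C_{\mathcal S}$. ∎

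The real domain $\mathcal R$ of RR is flat, and $\mathsf{bas}(X)$ can be written there as $cp_\le(X,X)$. We regard the Herbrand domain $\mathcal H$ as the flat domain with $B=\emptyset$ and no further primitives.

**Definition 2.3 (Compact bases).** Let $PP_0\subseteq PP$ be finite. A base is *$PP_0$-compact* if the following holds. Let $\Gamma(\bar Z)$ be any base formula. Let $\chi_i(\bar Z)$, $i\in I$, be existential base formulas with primitives in $PP_0$ and finitely many parameters in total. If every solution of $\Gamma$ satisfies some $\chi_i$, then finitely many $\chi_i$ already cover the solutions of $\Gamma$. ∎

**Example 2.1 (Compact and non-compact bases).**

1. Every base is $\emptyset$-compact. For fixed $\bar Z$ and finitely many parameters, there are finitely many inequivalent existential formulas made of equations.
2. A finite or $\omega$-saturated base is $PP_0$-compact for every $PP_0$. A counterexample would give an omitted type $\{\Gamma\}\cup\{\neg\chi_i\mid i\in I\}$ over finitely many parameters.
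3. The base of $\mathcal R$ is compact for the order predicates. Quantifier elimination for dense orders again leaves finitely many inequivalent $\chi_i$.
4. The base of $\mathcal R$ is $\{op_+\}$-compact, where $op_+$ is the graph of addition. The satisfiable $\chi_i$ define countably many affine subspaces. The formula $\Gamma$ defines a semialgebraic set, which is a finite union of connected analytic manifolds (Bochnak et al. 1998). By Baire's theorem, each manifold has a nonempty open part inside one subspace. By analyticity it lies entirely in that subspace.
5. The base of $\mathcal R$ is not $\{op_+,cp_\le\}$-compact, as the cover by the formulas $Z\le1+\dots+1$ shows. ∎

*In the rest of Section 2, $\mathcal C$ is flat and $\mathcal S$ is finitary.* We write $F$ for the finite set of non-isolated labels. All bases considered are elementary extensions of $\mathcal A$.

### 2.2 Finite Descriptions of Terms

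Fix a finite set $\Sigma$ of labels and primitives that contains $F$. Constructors in $\Sigma$ are *named*. Unnamed constructors are isolated.

The *rank-$k$ type* of a tuple of basic values is the set of base formulas over $\Sigma$, of quantifier rank at most $k$, that it satisfies. For each length there are finitely many such types, and each is defined by one formula. We use their standard extension property:

> **(T)** If $\bar a,\bar a'$ have the same rank-$(k+l)$ type, then for every $\bar b$ of length at most $l$ there is $\bar b'$ such that $\bar a\bar b$ and $\bar a'\bar b'$ have the same rank-$k$ type.

Here the primed tuples may lie in a different base, and $\bar a,\bar a'$ may be empty.

#### 2.2.1 Shapes and decompositions

**Definition 2.4 (Shapes, colours and censuses).**

1. The *kind* of a constructor is its connected component in the graph $\{(x,y)\mid\mathcal S(x,y)\ne\mathbf b\}$. The basic values form one further kind. The *shape* of a term is obtained by replacing each label by its kind. Terms related by $\sim_\lambda$ have the same shape.
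2. Let $\bar y=(y_1,\dots,y_m)$ be a nonempty tuple of terms of one shape. Its *column* at position $p$ is $(y_1(p),\dots,y_m(p))$.
3. The *$k$-colour* of a column of named constructors is the column itself. The $k$-colour of a column of basic values is its rank-$k$ type. Any other column repeats one unnamed constructor and has no colour.
4. The *$k$-census* of $\bar y$ gives, for each $k$-colour, the minimum of $k$ and the number of positions of that colour. ∎

**Definition 2.5 (Decompositions).** A *decomposition* of a tuple $\bar t$ of ground terms is a prefix-closed set of positions in its components, called *inner nodes*. The minimal positions outside this set are the *leaves*. Inner nodes and leaves are *nodes*, and we speak of a node as of the subterm at that position. We require that inner nodes carry named constructors and that no leaf has the shape of an inner node.

1. Replacing the leaves, from left to right, by distinct variables gives the *skeleton* $\bar u$. We write $\bar t=\bar u(\bar y)$, where $\bar y$ lists the leaves.
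2. A *block* is the tuple of all leaves of one shape. The *frame* consists of the skeleton, the partition of its variables into blocks, and a mark on the block of basic values, if there is one.
3. The *$k$-description* consists of the frame and the $k$-census of each block.
4. The decomposition is *$k$-deep* if no leaf at depth less than $k$ has a named constructor at its root.

For $k\ge1$, write $\bar t\equiv_k\bar t'$ if the two tuples, possibly over different bases, have $k$-deep decompositions with the same $k$-description. ∎

Clearly $\equiv_K$ implies $\equiv_k$ when $K\ge k$. Any set $Q$ of shapes whose roots are kinds of named constructors determines the *$Q$-decomposition*: a position is inner if the subterms at it and at all its prefixes have shapes in $Q$. Its leaves have shapes outside $Q$.

**Lemma 2.1 (Decomposition Lemma).**

1. For all $n,k$ there is $N$ such that every $n$-tuple has a $k$-deep decomposition with at most $N$ nodes. These decompositions have finitely many $k$-descriptions.
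2. Suppose two decompositions have the same $k$-description. Two nodes of the first have equal shapes if and only if the corresponding nodes of the second do. Corresponding tuples of nodes of one shape have equal $k$-censuses.

*Proof.*

1. Consider the positions of depth less than $k$ that carry a named constructor, as do all their prefixes. Let $Q$ consist of the shapes at these positions. Its size is bounded in terms of $n,k,\Sigma$, and the $Q$-decomposition is $k$-deep. Shapes along a branch are distinct, so nodes have depth at most $|Q|$. Branching is bounded because $\Sigma$ is finite.
2. Two leaves have equal shapes exactly when they share a block, and a leaf and an inner node never do. Two inner nodes have equal shapes exactly when their labels have the same kind and their corresponding children have equal shapes. By induction, the frame determines equality of shapes.

   A tuple of nodes of one shape thus consists either of leaves of one block or of inner nodes. In the first case, its colour at a position is determined by the block's colour there. In the second, its columns are the root column, which the skeleton gives, and the columns of the tuples of $i$-th children. A sum truncated at $k$ is determined by its truncated summands, so induction finishes the proof. ∎

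#### 2.2.2 Descriptions determine truth

Separating shapes from labels and counting columns follows Kuncak and Rinard (2003), who build on Feferman and Vaught (1959). We prove the version needed here, which has unnamed constructors and compares terms over different bases.

**Lemma 2.2 (Back-and-Forth Lemma).** For all $n$ and $k\ge1$ there is $K$ with the following property. If $\bar t\equiv_K\bar t'$ are $n$-tuples and $r$ is a term over the base of $\bar t$, then $(\bar t,r)\equiv_k(\bar t',r')$ for some $r'$ over the base of $\bar t'$.

*Proof.* Take $N$ from Lemma 2.1 for $n+1$ and $k$. Let $L\ge1$ bound the number of $k$-colours of columns of length at most $N$, and put
$$K=\max(2N,\;k+N,\;kL).$$
Let the decompositions $\Delta,\Delta'$ witness $\bar t\equiv_K\bar t'$. For a node $x$ of $\Delta$, write $x'$ for the corresponding node of $\Delta'$.

Let $E$ be a $k$-deep decomposition of $(\bar t,r)$ with at most $N$ nodes. Since $\Delta$ is $K$-deep, induction on depth shows that every inner node of $E$ within $\bar t$ is inner in $\Delta$. Hence every node of $E$ within $\bar t$ is a node of $\Delta$.

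*Construction.* Write each block of $E$ as $(\bar y,\bar z)$, with $\bar y$ in $\bar t$ and $\bar z$ in $r$. We choose $\bar z'$ so that $(\bar y',\bar z')$ has one shape and the same $k$-census as $(\bar y,\bar z)$. There are three cases.

- **(i) $\bar y$ is nonempty.** By Lemma 2.1, $\bar y'$ has one shape and the same $K$-census as $\bar y$. Fix a $K$-colour, and let $I,I'$ be the sets of positions of that colour in $\bar y,\bar y'$. Classify the positions in $I$ by the $k$-colour of $(\bar y,\bar z)$. We choose $f:I'\to I$ so that each class and its preimage either have equal sizes or both have size at least $k$.

  If $|I|=|I'|$, a bijection will do. Otherwise both sizes are at least $kL$, so some class $J_0$ has at least $k$ elements. Send $\min(k,|J|)$ elements of $I'$ into each class $J$, and the remaining elements into $J_0$.

  At $p'\in I'$, label $\bar z'$ so that $(\bar y',\bar z')$ gets the $k$-colour that $(\bar y,\bar z)$ has at $f(p')$. For constructors, copy the labels. For basic values, use (T) and $K\ge k+N$. At uncoloured positions, copy the constructor from $\bar y'$.
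- **(ii) $\bar y$ is empty and $\bar z$ is basic.** Use (T) to choose $\bar z'$ of the same rank-$k$ type.
- **(iii) $\bar y$ is empty and $\bar z$ is not basic.** Replace each basic column of $\bar z$ by a column of the same rank-$k$ type in the other base. Then apply to each resulting term an unnamed unary constructor that does not occur in $\bar t'$. Use a different such constructor for each block.

Let $r'$ result from $r$ by replacing its leaves in this way. For a node $e$ of $E$, let $e'$ be the subterm of $(\bar t',r')$ at the same position.

*Verification.* Different blocks receive different shapes. For two blocks of type (i), this is Lemma 2.1. The other cases hold because each block of type (iii) has its own root constructor, and a block is basic on one side exactly when it is basic on the other.

Next we prove the following, where height is measured in the skeleton of $E$.

> $(\dagger)$ Let $e$ be a node of $E$ and $x$ a node of $\Delta$, with $\mathrm{depth}(x)+\mathrm{height}(e)<K$. If $e'$ and $x'$ have equal shapes, so do $e$ and $x$.

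We use induction on the height of $e$. A leaf of type (i) has, on both sides, the shape of a node of $\Delta$, so Lemma 2.1 applies. For a leaf of type (ii), $x'$ is basic, and hence so is $x$. A leaf of type (iii) cannot satisfy the hypothesis. If $e$ is inner, then $x'$ has a named root and depth less than $K$. It is therefore inner in $\Delta'$, and $x$ is inner in $\Delta$ with the same label. So $e$ and $x$ have roots of the same kind, and the induction hypothesis applies to their children.

Finally, consider a leaf $\ell$ of $E$ such that $\ell'$ has a named constructor at its root. Its block has type (i), so it contains a leaf $y$ within $\bar t$, of depth less than $N$. If $\ell'$ had the shape of $e'$ for an inner node $e$, then $(\dagger)$ would give $y$ the shape of $e$, which is impossible. Moreover, $y'$ is inner in $\Delta'$, so $y$ and $\ell$ have named roots. As $E$ is $k$-deep, $\ell$ has depth at least $k$.

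Thus the positions of $E$ form a $k$-deep decomposition of $(\bar t',r')$ with the same $k$-description. ∎

**Proposition 2.1 (Invariance of constraints).** For every constraint $\pi(\bar X)$ whose labels and primitives lie in $\Sigma$, there is $k$ such that tuples related by $\equiv_k$ agree on $\pi$. Consequently $T(\mathcal A)\preceq T(\mathcal A')$ whenever $\mathcal A\preceq\mathcal A'$.

*Proof.* By introducing quantifiers, we may assume that all atoms have one of the forms $X==Y$, $X\sim_\lambda Y$, $X==a$ with $a$ basic, $\kappa(\bar Y)$ with $\kappa$ primitive, or $X==c(\bar Y)$. For these, $k=1$ suffices by Lemma 2.1(2).

Indeed, the first two forms ask for equal shapes and a test on every column. The colour decides the test because $F\subseteq\Sigma$, and uncoloured columns always pass. The next two forms are decided by the frame and the colour of the basic block. In the last form, the value of $X$ has root $c$ exactly when it is an inner node labelled $c$. Its children are then nodes, to which the test for equality applies.

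Boolean connectives are immediate, and Lemma 2.2 handles quantifiers. For the last assertion, a decomposition over $\mathcal A$ keeps its description when viewed over $\mathcal A'$, and $\Sigma$ can be chosen to fit any given constraint. ∎

### 2.3 Generic Solutions and Finite Covers

A single description can be shared by terms of unbounded depth, which a recursive program may treat in infinitely many ways. We show that one representative becomes generic for all of them once its leaves are placed under an unused constructor. Using a table of all possible columns as a generic object is an idea familiar from the theory of polymorphisms (Geiger 1968).

For a unary constructor $g$, let $\bar y^{\,g}$ result from $\bar y$ by replacing each non-basic entry $y$ by $g(y)$.

**Lemma 2.3 (Wrapping Lemma).** Let $\bar u(\bar y)$ and $\bar u(\bar y')$ be decompositions in $T(\mathcal A')$ with the same frame and the same basic leaves. Assume that every $0$-colour occurring in a block of $\bar y'$ occurs in the corresponding block of $\bar y$. Let $g$ be an unnamed unary constructor. Then every existential constraint without $g$ that holds of $\bar u(\bar y^{\,g})$ also holds of $\bar u(\bar y')$.

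*Proof.* Consider a non-basic block, with shape $s$ in $\bar y$ and shape $s'$ in $\bar y'$. For each coloured position $p$ of $s'$, choose a position $f(p)$ of $s$ with the same $0$-colour.

There is a permutation $\phi_p$ of the labels that preserves kinds and $\mathcal S$ and sends the column at $f(p)$ to the column at $p$. For constructors, take the identity. Two basic columns of one colour satisfy the same equations among their entries and with elements of $F$. Hence a permutation of the isolated basic values sends one to the other.

For any term $x$ of shape $s$, define a term $H_s(x)$ of shape $s'$ by
$$H_s(x)(p)=\phi_p\bigl(x(f(p))\bigr)$$
at coloured positions. At an uncoloured position, use the only label of the required kind. The map $H_s$ sends each leaf of the block to its primed counterpart, and it preserves every $\sim_\lambda$.

Different blocks have different shapes, so we may define $h$ on all terms as follows:

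- $h(a)=a$ for basic values $a$;
- $h(c(x_1,\dots,x_m))=c(h(x_1),\dots,h(x_m))$ for $c\ne g$;
- $h(g(x))=H_s(x)$ if $x$ has the shape $s$ of a non-basic block of $\bar y$, and $h(g(x))=g(x)$ otherwise.

By induction on terms, $h$ preserves every $\sim_\lambda$. The only case to check is $g(x)\sim_\lambda v$. Since $g$ is isolated, $v=g(z)$ with $x\sim_\lambda z$. Then $x$ and $z$ have the same shape, so either both terms are fixed or both are mapped by the same $H_s$.

By flatness, $h$ also preserves the primitives. It is therefore a homomorphism for the language without $g$, and it preserves existential constraints in that language. It sends $\bar u(\bar y^{\,g})$ to $\bar u(\bar y')$. ∎

Call a family of existential constraints *$PP_0$-bounded* if its primitives lie in $PP_0$ and it mentions finitely many labels in total. The degrees $\lambda$ occurring in it are unrestricted.

**Lemma 2.4 (Base Cover Lemma).** Let $\mathcal A'$ be $PP_0$-compact and let $\{\psi_i(\bar X)\}$ be $PP_0$-bounded. Let $\bar s(\bar Z)$ be terms over $\mathcal A'$ and let $\Gamma(\bar Z)$ be a base formula. If the $\psi_i$ cover all tuples $\bar s(\bar b)$ with $\mathcal A'\models\Gamma(\bar b)$, then finitely many of them do.

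*Proof.* Given such a $\bar b$, choose $\psi_i=\exists\bar Y\,\psi^\circ(\bar X,\bar Y)$ true of $\bar s(\bar b)$, where $\psi^\circ$ is a conjunction of atoms. Choose witnesses for $\bar Y$, and replace every occurrence of a basic value in them by a new variable. This gives terms $\bar w(\bar W)$ such that $\psi^\circ(\bar s(\bar Z),\bar w(\bar W))$ holds under an assignment of basic values to $\bar Z,\bar W$ that extends $\bar Z\mapsto\bar b$.

Form a conjunction $\chi^\circ$ as follows. Keep each primitive atom; by flatness, its arguments are variables or basic values. In an equation or proximity atom, the two sides have the same positions, and corresponding constructors already pass the required test. Each remaining position holds a pair $x,y$ of variables or basic values. If their values are equal, record $x==y$. Otherwise their values are some $a,a'\in F$, and we record $x==a\wedge y==a'$.

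The base formula $\chi=\exists\bar W\chi^\circ$ holds of $\bar b$, and it implies $\psi_i(\bar s(\bar Z))$ for all basic $\bar Z$. Its primitives lie in $PP_0$. Its parameters come from $F$, $\bar s$ and the family, a finite set independent of $\bar b$. By compactness, finitely many such $\chi$ cover $\Gamma$, and the corresponding $\psi_i$ suffice. ∎

We can now lift compactness from the base to all terms.

**Theorem 2.1 (Finite Cover Theorem).** Let $\mathcal C$ be flat, $\mathcal S$ finitary, and $\mathcal A'\succeq\mathcal A$ be $PP_0$-compact. If a $PP_0$-bounded family covers the solutions of a first-order constraint $\Pi(\bar X)$ in $T(\mathcal A')$, then a finite subfamily does. For $\mathcal C=\mathcal H$, the size of the subfamily has a bound that does not depend on the family.

*Proof.* Choose $\Sigma$ to contain $F$ and the labels and primitives of $\Pi$, and take $k$ from Proposition 2.1. Choose an unnamed unary $g$ that does not occur in the family. Give each solution a decomposition as in Lemma 2.1(1). Finitely many descriptions arise, so it suffices to cover the solutions with one given description.

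Fix one such solution $\bar u(\bar a,\bar y)$, where $\bar a$ lists the basic leaves and $\bar y$ the others. Let $\Gamma(\bar Z)$ define the rank-$k$ type of $\bar a$, and put
$$\bar s(\bar Z)=\bar u(\bar Z,\bar y^{\,g}).$$

Suppose $\Gamma(\bar b)$ holds. The displayed leaves of $\bar s(\bar b)$ are basic or have root $g$, so they give a $k$-deep decomposition. Wrapping preserves equality and inequality of leaf shapes and adds only uncoloured columns. Hence $\bar s(\bar b)\equiv_k\bar u(\bar a,\bar y)$, and $\bar s(\bar b)$ solves $\Pi$. By Lemma 2.4, finitely many members of the family cover all these tuples.

Any solution with the given description has the form $\bar u(\bar b,\bar y')$ with $\Gamma(\bar b)$. Lemma 2.3, applied to $\bar u(\bar b,\bar y)$ and $\bar u(\bar b,\bar y')$, shows that a member covering $\bar s(\bar b)$ also covers this solution.

Over $\mathcal H$ the tuple $\bar Z$ is empty, so one member per description suffices. ∎

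Over the Herbrand domain we can say more. The second item below adapts Kuncak and Rinard's decidability theorem to our signature.

**Proposition 2.2 (Covers and truth over $\mathcal H$).** Fix a finitary $\mathcal S$ and let $\mathcal C=\mathcal H$.

1. If $\Pi(\bar X)$ is existential and has size $n$, counting the variables $\bar X$, then $2^{2^{O(n)}}$ members suffice in Theorem 2.1.
2. Truth of constraints is decidable, provided that the tests $\lambda\trianglelefteq\mathcal S(x,y)$ are.

*Proof.*

1. Treat the bound variables as additional free variables, so that $\Pi$ is a conjunction of atoms. Let $\Sigma$ consist of $F$ and its constructors. For each solution use the $Q$-decomposition, where $Q$ consists of the shapes of the values of the non-variable subterms of $\Pi$.

   The root arities $a_1,\dots,a_q$ of the members of $Q$ sum to at most $n$. Order $Q$ by size. By induction, a node with one of the first $j$ shapes is the root of at most $\prod_{i\le j}(1+a_i)\le2^n$ nodes. There are thus at most $n2^n$ nodes in all, and $2^{2^{O(n)}}$ frames. We show that one member per frame suffices.

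   Choose solutions $\bar u(\bar y^1),\dots,\bar u(\bar y^m)$ with the given frame that together exhibit, in each block, every colour that any such solution has in that block. Put $y_j=e(y_j^1,\dots,y_j^m)$, with $e$ unnamed. Then $\bar u(\bar y)$ is a decomposition with the same frame. Take $g$ as before. By Lemma 2.3, it remains to show that $\bar u(\bar y^{\,g})$ solves $\Pi$.

   Substitute $\bar u$ into an atom $t\mathrel Rs$ of $\Pi$, where $R$ is $==$ or $\sim_\lambda$. Under $\bar y^1$, a subterm of either side has its shape in that solution's $Q$ exactly when it is not a variable. The two sides get equal shapes, so they have variables at the same positions. The atom therefore amounts to true tests on constructors together with atoms $Y_j\mathrel RY_l$. These hold of every $\bar y^i$, and hence of $\bar y^{\,g}$.

2. By recursion on constraints, it suffices to reduce $\exists Y\pi(\bar t,Y)$, for ground $\bar t$, to finitely many candidate witnesses. The proof of Proposition 2.1 computes a suitable $k$ for $\pi$. Apply the construction of Lemma 2.2 to any witness, with $\bar t'=\bar t$.

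   Leaves of type (i) have shapes of subterms of $\bar t$. In case (iii), the tuple placed under the new constructor matters only through its census. That census is realized by $m\le kL$ coloured columns $\bar c_1,\dots,\bar c_m$, using the terms $e(c_{1j}(o,\dots,o),\dots,c_{mj}(o,\dots,o))$ with $e,o$ unnamed. So there is a witness of computably bounded size. Up to renaming the unnamed constructors absent from $\bar t$, there are finitely many terms of that size. ∎

## 3 The Intended Semantics of SQCLP

### 3.1 Programs and their Intended Models

Until Subsection 3.1.3, $\mathcal S$, $\mathcal D$ and $\mathcal C$ are arbitrary. A *program* $\mathcal P$ is a set of clauses
$$p(\bar t)\xleftarrow{\alpha}B_1\sharp w_1,\dots,B_m\sharp w_m .$$
Here $p\in DP$, $\alpha\in D^+$ and $w_j\in D^+\cup\{?\}$. Each $B_j$ is a defined atom, a primitive atom or an equation. The condition $e\trianglerighteq^?w$ means that $w={?}$ or $e\trianglerighteq w$. A program is *finitely based* if it mentions finitely many labels and primitives, as every finite program does.

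An *observable* is an expression $A\sharp d\Leftarrow\Pi$, where $A$ is an atom of one of these three forms, $d\in D^+$, and $\Pi$ is a satisfiable finite set of constraints.

Introduce a predicate $p^d$ for each $p\in DP$ and $d\in D^+$. Define $A^d$ to be $p^d(\bar t)$ if $A$ is $p(\bar t)$, to be $t\sim_d s$ if $A$ is $t==s$, and to be $A$ if $A$ is primitive. For each program clause, the Horn theory $\mathcal P^*$ contains all implications
$$q^d(\bar X)\ \leftarrow\ \bigwedge_i X_i\sim_d t_i\ \wedge\ \bigwedge_j B_j^{e_j}\tag{1}$$
with $\bar X$ new variables, $d,e_j\in D^+$, $e_j\trianglerighteq^?w_j$, and $d\trianglelefteq\mathcal S(q,p)\sqcap\bigl(\alpha\circ(e_1\sqcap\dots\sqcap e_m)\bigr)$. The empty meet is $\mathbf t$.

**Definition 3.1 (Truth in the intended model).** Let $\mathcal M$ be a structure for the constraint language and let $\varphi$ be $A\sharp d\Leftarrow\Pi$. Write $\mathcal P\models_{\mathcal M}\varphi$ if every expansion of $\mathcal M$ to a model of $\mathcal P^*$ satisfies $\forall(\Pi\to A^d)$. We call $\varphi$ *true* for $\mathcal P$ if this holds for $\mathcal M=\mathcal C_{\mathcal S}$. ∎

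#### 3.1.1 A fixpoint semantics of answers

We use the usual unfolding construction for CLP (Gabbrielli et al. 1995). A *table* $I$ assigns to each pair $(p,d)$ a set $I(p,d)$ of existential constraints $\psi(\bar X)$. Extend it to atoms by $I(p(\bar s),d)=\{\psi(\bar s)\mid\psi\in I(p,d)\}$, and by $I(A,d)=\{A^d\}$ for equations and primitive atoms.

**Definition 3.2 (Answers).** The table $U_{\mathcal P}(I)$ assigns to $(q,d)$ all constraints
$$\exists\bar Y\Bigl(\bigwedge_iX_i\sim_d t_i\wedge\bigwedge_j\psi_j\Bigr)$$
such that (1) belongs to $\mathcal P^*$, $\bar Y$ lists the variables of the program clause, and $\psi_j\in I(B_j,e_j)$. This operator is continuous for inclusion. Its least fixpoint is $\mathrm{Ans}=\bigcup_kU_{\mathcal P}^k(\emptyset)$. The members of $\mathrm{Ans}(A,d)$ are the *answers* for $A\sharp d$. ∎

**Lemma 3.1 (Answer Lemma).** $\mathcal P\models_{\mathcal M}A\sharp d\Leftarrow\Pi$ holds if and only if $\mathrm{Ans}(A,d)$ covers the solutions of $\Pi$ in $\mathcal M$.

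*Proof.* Existential quantification and finite conjunction distribute over unions. By induction on $k$, the $k$-th stage of the immediate consequence operator of $\mathcal P^*$ over $\mathcal M$ therefore interprets $p^d$ as the union of the relations defined by $U_{\mathcal P}^k(\emptyset)(p,d)$. The union of these stages is the least model of $\mathcal P^*$ over $\mathcal M$. ∎

#### 3.1.2 A calculus with case analysis

The calculus SQCHL$^+$ derives observables by four rules. We write $\mathcal P\vdash^+\varphi$ for derivability.

- **SQDA.** Given a clause as above and a substitution $\theta$, infer $q(\bar t')\sharp d\Leftarrow\Pi$ from all $(t_i'==t_i\theta)\sharp d_i\Leftarrow\Pi$ and all $B_j\theta\sharp e_j\Leftarrow\Pi$. The conditions are $e_j\trianglerighteq^?w_j$, $d\trianglelefteq d_i$, and $d\trianglelefteq\mathcal S(q,p)\sqcap\bigl(\alpha\circ(e_1\sqcap\dots\sqcap e_m)\bigr)$.
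- **SQPA.** Infer $\kappa\sharp d\Leftarrow\Pi$ for a primitive atom $\kappa$ if $\Pi\models\kappa$.
- **SQEA$^+$.** Infer $(t==s)\sharp d\Leftarrow\Pi$ if $\Pi\models t\sim_d s$.
- **SQCA.** Infer $A\sharp d\Leftarrow\Pi$ from $A\sharp d\Leftarrow\Pi_l$, $l=1,\dots,r$, if $\Pi\models\bigvee_l\exists\bar Y_l\,\Pi_l$. Here $\bar Y_l$ lists the free variables of $\Pi_l$ that are free neither in $A$ nor in $\Pi$.

The calculus SQCHL of RR consists of SQDA, SQPA and a rule SQEA with side condition $t\approx_{d,\Pi}s$. This condition asks for terms $\hat t,\hat s$ with $\Pi\models t==\hat t\wedge s==\hat s$ that have the same positions and, at each position, either the same variable or labels close to degree at least $d$. It implies $\Pi\models t\sim_d s$, so every SQCHL derivation is an SQCHL$^+$ derivation.

**Example 3.1 (A true observable that SQCHL misses).** Over $\mathcal R$ with the identity proximity relation, take the clauses $p(X)\leftarrow cp_\le(X,0)$ and $p(X)\leftarrow cp_\le(0,X)$. Here and below, omitted attenuation factors are $\mathbf t$ and omitted thresholds are ?. The observable $p(X)\sharp\mathbf t\Leftarrow\{cp_\le(X,1)\}$ is true. Its hypothesis entails neither clause body, so it is not in the least model of RR. One SQCA step repairs this. ∎

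The first item of the next proposition carries Maher's (1987) compactness argument over to SQCLP. The second expresses truth in the terms of RR.

**Proposition 3.1 (Derivability and truth).** Let $\varphi$ be the observable $A\sharp d\Leftarrow\Pi$.

1. The following are equivalent:
   - (a) $\mathcal P\vdash^+\varphi$.
   - (b) $\Pi$ entails a finite disjunction of answers for $A\sharp d$.
   - (c) $\mathcal P\models_{\mathcal M}\varphi$ for every $\mathcal M\succeq\mathcal C_{\mathcal S}$.
2. $\varphi$ is true if and only if SQCHL derives $A\eta\sharp d\Leftarrow\emptyset$ for every solution $\eta$ of $\Pi$.

*Proof.*

1. [(a)⇒(c)] Use induction on derivations. The entailments in side conditions are first-order sentences, so they hold in $\mathcal M$. The same goes for the inclusion of $\sim_{d_i}$ in $\sim_d$ when $d\trianglelefteq d_i$. An SQDA step is then an application of (1). The other rules are immediate.

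   [(c)⇒(b)] If (b) fails, $\Pi\cup\{\neg\psi\mid\psi\in\mathrm{Ans}(A,d)\}$ is finitely satisfiable in $\mathcal C_{\mathcal S}$. It is then realized in an elementary extension, and (c) fails by Lemma 3.1.

   [(b)⇒(a)] Suppose first that $\Pi$ entails a single answer, and use induction on its stage. Equations and primitive atoms are handled by SQEA$^+$ and SQPA. For $A=q(\bar t')$, write the answer as $\exists\bar Y(\bigwedge_it_i'\sim_d t_i\wedge\bigwedge_j\psi_j)$, with $\bar Y$ renamed apart. Let $\Pi'$ be $\Pi$ together with these conjuncts. It is satisfiable. SQEA$^+$ and the induction hypothesis give the premises of an SQDA step concluding $A\sharp d\Leftarrow\Pi'$. As $\Pi\models\exists\bar Y\Pi'$, SQCA gives $\varphi$. For a disjunction of answers $\psi_l$, apply SQCA to those sets $\Pi\cup\{\psi_l\}$ that are satisfiable.

2. The "if" part follows from (a)⇒(c). Conversely, $\sim_d$ and $\approx_{d,\emptyset}$ coincide on ground terms. Each application of a ground instance of (1) in the least model over $\mathcal C_{\mathcal S}$ can therefore be reproduced by SQDA, SQEA and SQPA with empty hypotheses. ∎

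#### 3.1.3 Completeness for the intended model

Condition (c) quantifies over structures whose elements need not be finite terms. Our main theorem removes these structures, and says exactly when the intended one suffices.

**Theorem 3.1 (Completeness for intended models).** Let $\mathcal D$ be any qualification domain, $\mathcal S$ a finitary proximity relation, and $\mathcal C$ a flat domain with base $\mathcal A$. Let $PP_0\subseteq PP$ be finite.

1. The following are equivalent:
   - (a) $\mathcal A$ is $PP_0$-compact.
   - (b) For every finitely based program $\mathcal P$ with primitives in $PP_0$ and every observable $\varphi=(A\sharp d\Leftarrow\Pi)$,
   $$\varphi\text{ is true}\iff\mathcal P\vdash^+\varphi\iff\text{finitely many answers for }A\sharp d\text{ cover }\Pi .$$
2. Let $\mathcal A'\succeq\mathcal A$ be $\omega$-saturated. Whether or not $\mathcal A$ is compact, every finitely based $\mathcal P$ and every observable $\varphi$ satisfy
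   $$\mathcal P\vdash^+\varphi\iff\mathcal P\models_{T(\mathcal A')}\varphi .$$
3. Assume 1(a), and let $\mathcal P$ be as in 1(b). Every true observable with plain hypotheses follows by one SQCA step from observables derivable in SQCHL whose hypotheses are plain atomic constraints.

*Proof of 1(a)⇒1(b) and of 2.* The answers for $A\sharp d$ mention only labels of $\mathcal P$ and $A$. If $A$ is defined, they mention only primitives of $\mathcal P$. Otherwise there is just one answer.

If $\varphi$ is true, its answers cover $\Pi$ by Lemma 3.1. Theorem 2.1 gives a finite subcover, and Proposition 3.1 supplies the remaining implications of 1(b).

For item 2, soundness follows from Propositions 2.1 and 3.1. Conversely, suppose $\mathcal P\models_{T(\mathcal A')}\varphi$. The base $\mathcal A'$ is compact by Example 2.1(2), so the same argument gives a finite cover in $T(\mathcal A')$. That these finitely many answers cover $\Pi$ is a first-order sentence. It holds in $\mathcal C_{\mathcal S}$ by Proposition 2.1, and hence $\mathcal P\vdash^+\varphi$.

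*Proof of 1(b)⇒1(a).* Let $\Gamma(\bar Z)$ and $\{\chi_i\}$ violate compactness. Split $\Gamma$ into finitely many pieces by specifying, for each variable, either a value in $F\cap B$ or that its value is isolated. Some piece has no finite subcover. After substituting its specified values, we may assume that all solutions of $\Gamma$ consist of isolated values. We also discard the unsatisfiable $\chi_i$.

Write $\chi_i=\exists\bar W(E_i\wedge R_i)$, where $E_i$ consists of equations and $R_i$ of primitive atoms. Let $\theta_i$ be a most general unifier of $E_i$, with basic values treated as constants. Let $\mathcal P$ consist of the clauses
$$p(\bar Z\theta_i)\leftarrow R_i\theta_i .$$
This program is finitely based and has primitives in $PP_0$.

Each clause gives one answer for $p(\bar Z)\sharp\mathbf t$. An isolated value is close only to itself, so on tuples of isolated basic values this answer is equivalent to $\chi_i$. Let $\Pi$ be $\Gamma$ with all its free and bound variables restricted to $\mathsf{bas}$. It is satisfiable, since the empty subfamily does not cover it. Then $p(\bar Z)\sharp\mathbf t\Leftarrow\Pi$ is true, but no finite set of answers covers $\Pi$.

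*Proof of 3.* Answers contain only primitive atoms and proximity atoms. Say that an answer is *witnessed* under a satisfiable $\Pi'$ if terms can be substituted for its bound variables so that $\Pi'$ entails each primitive atom and each atom $t\sim_\lambda s$ satisfies $t\approx_{\lambda,\Pi'}s$. If an answer for $A\sharp d$ is witnessed under $\Pi'$, then SQCHL derives $A\sharp d\Leftarrow\Pi'$. This follows by induction on the stage of the answer: the witnesses supply the substitutions for SQDA, and the conditions on atoms are those of SQPA and SQEA.

Now let $A\sharp d\Leftarrow\Pi$ be true. Write $\Pi$ as $\exists\bar V(E\wedge R)$, with $\bar V$ new, $E$ equations and $R$ primitive atoms. If $A$ is primitive, the single case $E\cup R$ and SQPA suffice, so assume it is not.

Let $\theta$ be an idempotent most general unifier of $E$. By flatness and satisfiability, $R\theta$ is a base formula $\Gamma(\bar Z)$, where $\bar Z$ lists its variables. Let $\rho$ replace the other variables of $A\theta$ by distinct isolated nullary constructors that occur in none of $\mathcal P,A,\Pi$. For each solution $\bar b$ of $\Gamma$, the atom $A\theta\rho(\bar b)$ is an instance of $A$ by a solution of $\Pi$, so some answer covers it.

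Apply the proof of Lemma 2.4 with $\bar s=\bar X\theta\rho$, where $\bar X$ lists the variables of $A$. We obtain finitely many formulas $\exists\bar W\chi_l^\circ$ that cover $\Gamma$, each consistent with $\Gamma$ and each associated with an answer $\psi_l$. The answer $\psi_l\theta\rho$ is witnessed under $\chi_l^\circ$ by the terms $\bar w(\bar W)$ of that proof. To obtain $\hat t,\hat s$ for a proximity atom, replace each pair $(x,y)$ at a basic position by $(x,x)$ or $(a,a')$, according to the equations recorded in $\chi_l^\circ$.

Turn the constants introduced by $\rho$ back into variables, also inside the witnesses. These constants are isolated, so in a proximity atom each faces only itself. They occur neither in $\psi_l\theta$ nor in $\chi_l^\circ$. Hence $\psi_l\theta$ is witnessed under $\chi_l^\circ$.

Since $E\models X==X\theta$ for every $X$, the answer $\psi_l$ is witnessed under the satisfiable set $\Pi_l=E\cup R\cup\chi_l^\circ$. So SQCHL derives each $A\sharp d\Leftarrow\Pi_l$. Finally, $\Pi\models\bigvee_l\exists\bar V\bar W\,\Pi_l$, and one SQCA step concludes. ∎

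In pure LP with unused constants, one answer covers a true open atom. With proximity hypotheses the number of answers can be much larger, but it still has a bound independent of the program.

**Corollary 3.1 (The Herbrand domain).** Let $\mathcal C=\mathcal H$, fix a finitary $\mathcal S$, and let $\mathcal P$ be finitely based.

1. A true observable is covered by a number of answers bounded independently of $\mathcal P$. For existential hypotheses and observables of size $n$, the bound is $2^{2^{O(n)}}$.
2. For a suitable $\mathcal S$ over $\mathcal U$ and a fixed program of three clauses, $2^{2^{\Omega(n)}}$ answers are necessary for some such observables.
3. If $\mathcal P$ is finite and $\mathcal D$ is countable with computable order and operations, then the true observables are recursively enumerable.

*Proof.* Item 1 follows from Lemma 3.1, Theorem 2.1 and Proposition 2.2(1). For item 3, enumerate finite sets of answers and test for a cover by Proposition 2.2(2).

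For item 2, let $\mathcal S(a,a')=0.5$ for two constants and let all other labels be isolated. Take the facts $p(a)$ and $p(a')$ and the clause $p(f(X,Y))\leftarrow p(X),p(Y)$. The observable
$$p(X_m)\sharp1\Leftarrow\{X_0\sim_{0.5}a\}\cup\{X_{i+1}\sim_{0.5}f(X_i,X_i)\mid i<m\}$$
has size $O(m)$. Its solutions let $X_m$ range over all $2^{2^m}$ complete binary trees of depth $m$ with leaves in $\{a,a'\}$, so it is true. An answer of degree $1$ uses only $\sim_1$, which is identity here, and therefore covers a single tree. ∎

The following examples show what happens when an assumption is dropped.

**Example 3.2 (The role of the assumptions).**

1. *Compactness.* Over $\mathcal R$ with identity proximity, take a finite definite program in which $halts(E,N)$ holds of the numerals $e,n$ exactly when machine $e$ halts on input $n$ (Tärnlund 1977). Add
$$\begin{aligned}
unit(X,zero)&\leftarrow cp_\le(0,X),\ cp_\le(X,1)\\
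unit(X,s(N))&\leftarrow op_+(Y,1,X),\ unit(Y,N)\\
p(E,X)&\leftarrow unit(X,N),\ halts(E,N).
\end{aligned}$$
Then $unit(x,n)$ means $n\le x\le n+1$. Considering $x=n+\frac12$ shows that $p(e,X)\sharp\mathbf t\Leftarrow\{cp_\le(0,X)\}$ is true exactly when machine $e$ is total. So no calculus with a recursively enumerable set of theorems derives exactly the true observables of this form.

2. *Finitary proximity.* Over $\mathcal H$, take constants $a_0,a_1,\dots$ with $\mathcal S(a_i,a_j)=0.9$ if $|i-j|=1$ and $0.5$ if $|i-j|>1$. Take the fact $p(a_0)$ and the clause $p(X)\leftarrow p(X)$. Then $p(X)\sharp0.9\Leftarrow\{X\sim_{0.5}a_0\}$ is true. An answer that uses the second clause $m$ times covers $a_i$ only for $i\le m+1$.

3. *Flatness.* With identity proximity and no basic values, let a primitive $nat$ hold exactly of the numerals. For the program $p(zero)$, $p(s(X))\leftarrow p(X)$, the observable $p(X)\sharp\mathbf t\Leftarrow\{nat(X)\}$ is true, and each answer covers one numeral.

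4. *Unused non-constant constructors.* Suppose that the signature had infinitely many constants but only one other constructor, a unary $f$. With $\mathcal S$ as in Corollary 3.1(2), take the facts $q(X,X)$, $q(a,a')$, $q(a',a)$ and the clause $q(f(X),f(Y))\leftarrow q(X,Y)$. Then $q(X,Y)\sharp1\Leftarrow\{X\sim_{0.5}Y\}$ would be true, and each pair $(f^m(a),f^m(a'))$ would need its own answer. Thus unused constants, which suffice in pure LP, do not suffice with proximity hypotheses. In our signature the wrapped pair $(g(a),g(a'))$ refutes the observable. ∎

### 3.2 Goals and their Open Solutions

A goal has the form $(A_i\sharp W_i,\ W_i\trianglerighteq^?\beta_i)_{i=1,\dots,m}$. RR consider triples $\langle\sigma,\mu,\Pi\rangle$, where $\sigma$ is a substitution, $\mu$ assigns values in $D^+$ to the $W_i$, and $\Pi$ is a satisfiable finite set of plain atomic constraints. Such a triple is a *solution* if $\mu$ meets the thresholds and SQCHL derives every $A_i\sigma\sharp W_i\mu\Leftarrow\Pi$. The next consequence of the main theorem uses only these notions.

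**Corollary 3.2 (From ground solutions to open solutions).** Assume the hypotheses of Theorem 3.1(3) on the domains and the program. Let $\langle\sigma,\mu,\Pi\rangle$ be a triple such that $\langle\sigma\eta,\mu,\emptyset\rangle$ is a solution of the goal for every solution $\eta$ of $\Pi$. Then there are finitely many solutions $\langle\sigma,\mu,\Pi_l\rangle$ such that $\Pi$ is equivalent to $\bigvee_l\exists\bar V_l\,\Pi_l$, where the $\bar V_l$ are new variables.

*Proof.* Each $A_i\sigma\sharp W_i\mu\Leftarrow\Pi$ is true by Proposition 3.1(2). The proof of Theorem 3.1(3) gives it finitely many cases, each containing $\Pi$. Rename their auxiliary variables apart, and take the satisfiable unions of one case for each $i$. An SQCHL derivation remains valid when its hypotheses are strengthened to a satisfiable set. ∎

## 4 Conclusions

We have strengthened the completeness theorem for SQCLP from models made of observables to the intended model, using one rule for finite case analysis. For flat domains, finitary proximity relations and finitely based programs, the only obstacle to this strengthening lies in the basic values. Under these assumptions, the theorem applies as follows, with any qualification domain and arbitrary first-order hypotheses.

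1. Programs without primitive atoms enjoy completeness for the intended model over every flat domain. These include the constraint-free programs by which RR represent qualified LP, similarity-based LP and pure Bousi~Prolog.
2. The same holds for all programs over $\mathcal H$, or over a finite or $\omega$-saturated base.
3. Over $\mathcal R$ it holds for programs that use only the order predicates, and for programs that use only addition.
4. It fails over $\mathcal R$ when programs may use both, and no effective calculus can restore it. The calculus is then complete for finite terms over an $\omega$-saturated extension of the reals.

In comparison with Maher's theorem, no nonstandard terms are needed, and in the compact case no nonstandard elements at all. In comparison with the results of Maher and Drabent on least Herbrand models, the hypotheses may involve proximity, primitives and arbitrary quantifiers. Over $\mathcal H$, a finite set of generic instances takes the place of their single fresh instance.

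Two questions remain open here. The necessity of compactness is proved with programs that may have infinitely many clauses, and we have not determined the exact condition for finite programs. It would also be useful to know which non-finitary proximity relations, such as those given by distances between numbers, still admit a finite cover theorem.

## References

Bochnak, J., Coste, M., and Roy, M.-F. 1998. *Real Algebraic Geometry*. Springer.

Caballero, R., Rodríguez-Artalejo, M., and Romero-Díaz, C. A. 2014. A transformation-based implementation for CLP with qualification and proximity. *Theory and Practice of Logic Programming* 14. arXiv:1201.5418.

Drabent, W. 2016. On definite program answers and least Herbrand models. *Theory and Practice of Logic Programming* 16. arXiv:1503.03324.

Feferman, S. and Vaught, R. L. 1959. The first order properties of products of algebraic systems. *Fundamenta Mathematicae* 47.

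Gabbrielli, M., Dore, G. M., and Levi, G. 1995. Observable semantics for constraint logic programs. *Journal of Logic and Computation* 5.

Geiger, D. 1968. Closed systems of functions and predicates. *Pacific Journal of Mathematics* 27.

Hodges, W. 1993. *Model Theory*. Cambridge University Press.

Jaffar, J., Maher, M., Marriott, K., and Stuckey, P. 1998. The semantics of constraint logic programs. *Journal of Logic Programming* 37.

Kifer, M. and Subrahmanian, V. S. 1992. Theory of generalized annotated logic programming and its applications. *Journal of Logic Programming* 12.

Kuncak, V. and Rinard, M. 2003. On the theory of structural subtyping. Technical Report MIT-LCS-TR-879. arXiv:cs/0408015.

Kutsia, T. and Pau, C. 2019. Solving proximity constraints. In *LOPSTR 2019*, LNCS 12042, 107–122.

Maher, M. J. 1987. Logic semantics for a class of committed-choice programs. In *Proceedings of ICLP 1987*. MIT Press.

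Maher, M. J. 1988. Equivalences of logic programs. In *Foundations of Deductive Databases and Logic Programming*. Morgan Kaufmann, 627–658.

Rodríguez-Artalejo, M. and Romero-Díaz, C. A. 2010. Fixpoint & proof-theoretic semantics for CLP with qualification and proximity. Technical Report SIC-1-10, Universidad Complutense. arXiv:1009.1977.

Sessa, M. I. 2002. Approximate reasoning by similarity-based SLD resolution. *Theoretical Computer Science* 275.

Tärnlund, S.-Å. 1977. Horn clause computability. *BIT* 17.

van Emden, M. H. 1986. Quantitative deduction and its fixpoint theory. *Journal of Logic Programming* 3.
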